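\RequirePackage{amsmath,amssymb}
\documentclass[a4paper]{llncs}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{enumerate}

\renewcommand{\phi}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\spl}[1]{\bowtie_{#1}}

\title{Limits of Symbolic Garbage Collection in DEL}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\pagestyle{plain}
\maketitle

\begin{abstract}
Symbolic updates in Dynamic Epistemic Logic (DEL) enlarge the vocabulary. We ask
how far it can be reduced again while the binary decision diagrams, in a common
interleaved order, stay small. After updates with $E$ event variables over a base
vocabulary $V$, and for any fixed $\eps>0$, one can always get down to
$(1+\eps)(E+2|V|)$ variables with polynomial growth in size. The leading term is
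optimal, even for models with few states. We give S5 examples of polynomial size
for which $O(E^{2/3})$ variables suffice, but where every equivalent structure
with at most $(1-\eps)E$ variables has size $2^{\Omega(E^{1/3})}$. For structures
without duplicate states the gap is much wider: after $T$ updates,
polylogarithmically many variables may suffice while polynomial size requires
$\Omega(T)$ of them.
\end{abstract}

\section{Introduction}

A symbolic model checker for DEL stores a Kripke model as a \emph{belief
structure}: a vocabulary, together with Binary Decision Diagrams (BDDs) for the
set of states and for the relations~\cite{BEGS18}. Gattinger~\cite{Gat19} showed
how to apply actions with factual change to such structures. His
\emph{transformers} add two kinds of variables in each update. \emph{Event
variables} record what happened, and \emph{copies} record the old values of the
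propositions that were modified.

These variables accumulate, although we usually only care about formulas over the
original vocabulary $V$. The problem is called ``garbage collection''
in~\cite{Gat19}. Lemma~1 of that paper deletes variables whose value is constant,
and further minimization is left open. An obvious target is given by the number
$D$ of states, because $|V|+\lceil\log D\rceil$ variables are always enough. Can
we get close to this target and keep the BDDs small?

\begin{example}\label{ex:lamps}
A panel has $N$ lamps, of which at most $n$ are in use. In each of $T$ rounds,
agent $a$ sends a command that says which of the lamps in use should be lit. She
cannot see the panel. At any time the cable may break without her noticing, after
which the lamps stay as they are. Agent $b$ observes nothing.

A command carries only $n$ bits, so about $nT$ new variables should do. The
natural transformer spends one event variable and one copy per lamp and round,
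which makes about $2NT$.
\end{example}

It turns out that the copies can be collected here, but almost nothing else. We
prove three results, in which $E$ is the total number of event variables,
$\eps>0$ is fixed and size refers to BDDs in a common interleaved order.

\begin{enumerate}
\item After any sequence of transformers for $V$, the vocabulary can be reduced to
$(1+\eps)(E+2|V|)$ variables with polynomial growth in size
(Theorem~\ref{thm:upper}).

\item For $N=n^2$ and $T=n$, Example~\ref{ex:lamps} yields a structure of
polynomial size with $E=n^3+n$ which can be re-encoded with $O(n^2)$ variables.
Yet every equivalent structure with at most $(1-\eps)E$ variables has size
$2^{\Omega(n)}$ (Theorem~\ref{thm:lamps}). That structure may use new variables,
a new order and many states for the same world.

\item A second example has polynomial size after $T$ updates and can be re-encoded
with $O(\log^5 T)$ variables in total. Yet every equivalent structure
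\emph{without duplicate states} and with at most $(1-\eps)T$ variables has size
$T^{\Omega(\log T)}$ (Theorem~\ref{thm:flash}).
\end{enumerate}

Both lower bounds are unconditional. Each is obtained by repeating one S5
transformer with a boolean precondition, chosen according to the parameters. In
both cases the structure computed as in~\cite{Gat19} is small, and it is the
removal of variables that causes the blow-up.

Section~\ref{sec:basics} contains the definitions and a cut-and-paste lemma. The
three results are proved in Sections~\ref{sec:upper}, \ref{sec:lamps}
and~\ref{sec:flash}. Section~\ref{sec:future} compares them with earlier work.

\begin{definition}[Notation]
Logarithms are binary and $[T]:=\{1,\dots,T\}$. An assignment is given by the set
of variables it makes true, and boolean formulas stand for the functions they
define. For a set $U$ of variables, $U'$ and $U^\circ$ are fresh copies of $U$.
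The language $\mathcal{L}(V)$ is built from the atoms in $V$ with the boolean
connectives and an operator $\Box_i$ for each agent $i$, whose dual is
$\Diamond_i$. For $s,t,J\subseteq U$, the \emph{splice} of $s$ and $t$ along $J$ is
\[ s\spl{J}t:=(s\cap J)\cup(t\setminus J). \]
\end{definition}

\section{Structures, Transformers and Size}\label{sec:basics}

Belief structures are from~\cite{BEGS18} and transformers with factual change are
from~\cite{Gat19}.

\begin{definition}
A \emph{belief structure} $\F=(U,\theta,\Omega)$ consists of a finite vocabulary
$U$, a boolean \emph{state law} $\theta$ over $U$ and, for each agent $i$, a
boolean \emph{observation} $\Omega_i$ over $U\cup U'$. Its \emph{states} are the
sets $s\subseteq U$ with $s\vDash\theta$. We write $s\to_i t$ if $t\vDash\theta$
and $s\cup t'\vDash\Omega_i$. Formulas are evaluated at \emph{scenes} $(\F,s)$,
where $s$ is a state, with $\Box_i$ ranging over $\to_i$.

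Let two structures have vocabularies that include $V$. Their scenes are
\emph{equivalent}, written $\equiv_V$, if they satisfy the same formulas of
$\mathcal{L}(V)$. The structures are \emph{isomorphic over $V$} if some bijection
between their states preserves the values of $V$ and preserves and reflects every
$\to_i$.
\end{definition}

\begin{definition}\label{def:trf}
A \emph{transformer} for $V$ is a tuple $\X=(V^+,\theta^+,V_-,\theta_-,\Omega^+)$.
Here $V^+$ is a set of fresh \emph{event variables} and
$\theta^+\in\mathcal{L}(V\cup V^+)$ is the precondition. Each $p$ in
$V_-\subseteq V$ has a boolean postcondition $\theta_-(p)$ over $V\cup V^+$, and
each $\Omega_i^+$ is boolean over $V^+\cup(V^+)'$.

If $\F$ has the vocabulary $U\supseteq V$, then $\F\times\X$ has the vocabulary
$U\cup V^+\cup V_-^\circ$. Its states are the sets
\[ (s\setminus V_-)\cup(s\cap V_-)^\circ\cup x\cup
   \{p\in V_-\mid s\cup x\vDash\theta_-(p)\}, \]
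where $s$ is a state of $\F$, $x\subseteq V^+$, and $\theta^+$ holds at $(\F,s)$
once $V^+$ is fixed according to $x$. The new observation of $i$ is obtained by
renaming $V_-$ and $V_-'$ in $\Omega_i$ to their copies and conjoining
$\Omega_i^+$.
\end{definition}

Throughout, $\F_0$ has the vocabulary $V$ and
$\F_T:=\F_0\times\X_1\times\dots\times\X_T$, where the $\X_t$ are transformers for
$V$. Event variables and copies are fresh in each round, and $E$ is the number of
event variables of all rounds together. States of $\F_T$ correspond one-to-one to
executable \emph{histories} $(s_0,x_1,\dots,x_T)$. Two histories are related for
an agent iff their initial states are related and so are their events in every
round.

All BDDs are reduced and ordered~\cite{Bry86}. As usual for relations, an order on
$U$ is extended to $U\cup U'$ by \emph{interleaving}: $u'$ directly follows $u$.

\begin{definition}
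The \emph{size} of $(U,\theta,\Omega)$ is the least $S\geq\max(2,|U|)$ such that,
for some order on $U$, the BDDs of $\theta$ and of all $\Omega_i$ each have at
most $S$ nodes, terminals included. We always fix such an order. An
\emph{interval} is a set of variables of $U$ that are consecutive in it.
\end{definition}

If size does not matter, few variables are needed.

\begin{lemma}\label{lem:number}
A structure with $D\geq1$ states whose vocabulary includes $V$ is isomorphic over
$V$ to one with $|V|+\lceil\log D\rceil$ variables.
\end{lemma}
\begin{proof}
Encode each state by its values on $V$ and a serial number. Every set of
assignments, and every relation between them, is given by a boolean function.
\qed
\end{proof}

The lower bounds use only one property of BDDs, a form of the standard
cut-and-paste argument~\cite{Weg00}. A \emph{system with $k$ arrows} is a
conjunction of conditions on unknown subsets of $U$. Of these, $k$ have the form
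$s\to_i t$ and all others have the form $u\in s$ or $u\notin s$.

\begin{lemma}\label{lem:splice}
Consider a structure of size $S$, an interval $J$ and a system with $k$ arrows.
The solutions of the system can be colored with at most $S^{4k}$ colors so that
the componentwise splice along $J$ of two solutions of the same color is again a
solution.
\end{lemma}
\begin{proof}
Each arrow says that two BDDs accept, namely those of $\theta$ and $\Omega_i$. So
a solution yields $2k$ accepting paths. For each path record two nodes: the one
reached after reading all variables before $J\cup J'$, and the one reached after
also reading $J\cup J'$. This list is the color.

Now splice two solutions of the same color. Each of the $2k$ computations follows
the second solution up to the first recorded node, the first solution up to the
second recorded node, and then the second solution again. Hence it accepts.
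Conditions $u\in s$ and $u\notin s$ hold in both solutions and thus in the splice.
\qed
\end{proof}

\section{Collecting the Copies}\label{sec:upper}

The structure $\F_T$ can contain $T\cdot|V|$ copies. They are determined by the
other variables, but quantifying them away may blow up the state law. We avoid
this by giving names to a few intermediate results of its BDD.

\begin{theorem}\label{thm:upper}
Suppose $\F_T$ has size $S$ and let $k\geq1$ be an integer. Then $\F_T$ is
isomorphic over $V$ to a structure with at most $(1+1/k)(E+2|V|)$ variables and
size at most $(2S)^{k+4}$.
\end{theorem}
\begin{proof}
Let $K$ contain $V$, all event variables, and the first copy of each $p\in V$ that
is ever modified. Then $|K|\leq E+2|V|$. The values of $K$ determine the history
and hence the state. Moreover, the observations of $\F_T$ only mention $K\cup K'$.
Indeed, the first modification of $p$ replaces $p$ in all observations by its
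first copy, and later rounds only conjoin formulas about event variables.

Let $B$ be the BDD of the state law and $\lambda:=\lceil\log S\rceil$. Cut the
order into intervals $J_1,\dots,J_r$ with at most $k\lambda$ variables of $K$
each, where $r:=\max(1,\lceil|K|/(k\lambda)\rceil)$. Delete all variables outside
$K$. For $1\leq j<r$, insert after $J_j$ a group of $\lambda$ new variables that
encode a node $\nu_j$ of $B$. This adds $(r-1)\lambda\leq|K|/k$ variables. Let
$\nu_0$ be the root of $B$ and $\nu_r$ its accepting terminal.

The new state law is $\psi_1\land\dots\land\psi_r$, where $\psi_j$ says that the
values of $K\cap J_j$ extend to an assignment to $J_j$ which leads from
$\nu_{j-1}$ to $\nu_j$ in $B$. Every old state gives a new one, by taking its
values on $K$ and the nodes on its path. This map is injective because $K$
determines the state. It is surjective because the extensions provided by the
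$\psi_j$ concatenate to an accepting path. We keep the observations unchanged, so
the map is an isomorphism over $V$.

Suppose we have read the variables up to some point within $K\cap J_j$ or the code
of $\nu_j$. Then $\psi_1,\dots,\psi_{j-1}$ are decided, and the other conjuncts
involve at most $(k+2)\lambda$ of the variables read. So the new BDD has at most
$2^{(k+2)\lambda}\leq(2S)^{k+2}$ nodes per variable. There are at most
$2|K|\leq2S$ variables, which gives the bound.
\qed
\end{proof}

For instance, public assignments need no event variables. After any number of
them, $3|V|$ variables are enough, at a polynomial cost in size.

\section{A Matching Lower Bound}\label{sec:lamps}

If all events are executable and lead to inequivalent states, then $E$ variables
are needed simply by counting. We now show that almost $E$ variables can be needed
even when the number of states is far smaller than $2^E$. To this end we formalize
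Example~\ref{ex:lamps}.

\begin{definition}[Lamps]\label{def:lamps}
Let $N,n,T\geq1$, where $n$ divides $N$. The vocabulary $V$ contains $c$ (the
cable is intact) and, for $i\in[N]$, the atoms $u_i$ (lamp $i$ is in use) and
$p_i$ (lamp $i$ is lit). The state law of $\F_0$ says that $c$ is true, all $p_i$
are false and at most $n$ of the $u_i$ are true. Its observations are
$\Omega_a:=\bigwedge_i(u_i\leftrightarrow u_i')$ and $\Omega_b:=\top$. In each of
$T$ rounds we apply the following transformer:
\[ \begin{array}{ll}
V^+:=\{e,q_1,\dots,q_N\}, &
\theta^+:=(e\to c)\land\bigwedge_i(q_i\to u_i),\\[2pt]
V_-:=\{c,p_1,\dots,p_N\}, &
\theta_-(c):=e,\quad \theta_-(p_i):=(e\land q_i)\lor(\lnot e\land p_i),\\[2pt]
\Omega_a^+:=\bigwedge_i(q_i\leftrightarrow q_i'),\qquad &
\Omega_b^+:=\top.
\end{array} \]
\end{definition}

The $q_i$ form the command and $e$ says that it arrives. Once $e$ is false it stays
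false. Hence a state of $\F_T$ is given by a tuple $(I,y_1,\dots,y_T,j)$. Here
$I\subseteq[N]$ with $|I|\leq n$ is the set of lamps in use, $y_t\subseteq I$ is
the command of round $t$, and $j\in\{0,\dots,T\}$ is the number of commands that
arrived. The set of lit lamps is $y_j$, where $y_0:=\varnothing$. Two states are
related for $a$ iff they differ at most in $j$, and all states are related for
$b$. Note that $E=(N+1)T$.

\begin{theorem}\label{thm:lamps}
Let $\F_T$ be as in Definition~\ref{def:lamps}.
\begin{enumerate}[(i)]
\item $\F_T$ has size $O(nNT^2)$. It is isomorphic over $V$ to a structure with
$O(nT+n\log N)$ variables outside $V$.
\item Suppose some scene of $\G$ is equivalent to a scene of $\F_T$. If $\G$ has
$m$ variables and size $S$, then
\[ m\ \geq\ NT\left(1-\frac{\log(2TS^4)}{n}\right). \]
In particular, $m\leq(1-\eps)NT$ implies $S\geq(2^{\eps n}/(2T))^{1/4}$.
\end{enumerate}
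\end{theorem}
\begin{proof}
For (i), begin the order with all versions of $c$ and $e$ in temporal order. Then
go through the lamps. For lamp $i$ list $u_i$, followed by all versions of $p_i$
and $q_i$ in temporal order. To check the state law it suffices to remember $j$,
the number of lamps in use so far, the current $u_i$ and the last two bits read.
This takes $O(nT)$ nodes for each of the $O(NT)$ variables. The observations have
BDDs with $O(NT)$ nodes. There are at most $(N+1)^n2^{nT}(T+1)$ states, so
Lemma~\ref{lem:number} gives the second claim.

For (ii) we may assume $T<2^{n-1}$, since otherwise the bound is negative. Cut the
order of $\G$ into $N/n$ intervals, each containing exactly $n$ of the variables
$p_i$. Fix one such interval $J$ and let $I:=\{i\mid p_i\in J\}$. We show that $J$
must be almost long enough to store $T$ commands for the lamps in $I$.

For $y\subseteq I$ let
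$\pi_y:=\bigwedge_{i\in y}p_i\land\bigwedge_{i\in I\setminus y}\lnot p_i$. For
each set $Y$ of exactly $T$ nonempty subsets of $I$, fix an enumeration
$y_1,\dots,y_T$ and let
\[ \phi_Y\ :=\ \bigwedge_{y\in Y}\Diamond_a\pi_y\ \land\
   \Box_a\Big(\pi_\varnothing\lor\bigvee_{y\in Y}\pi_y\Big). \]
This formula holds at $(I,y_1,\dots,y_T,0)$, so $\Diamond_b\phi_Y$ holds at every
state of $\F_T$. By equivalence, $\G$ has a state $s_Y$ satisfying $\phi_Y$. For
each $r\in[T]$ choose a state $t_{Y,r}$ of $\G$ with $s_Y\to_a t_{Y,r}$ and
$t_{Y,r}\vDash\pi_{y_r}$.

Apply Lemma~\ref{lem:splice} to $J$ and the system $s\to_a t$. The
\emph{signature} of $Y$ consists of $s_Y\cap J$ and the list of colors of the $T$
pairs $(s_Y,t_{Y,r})$. There are at most $2^{|J|}S^{4T}$ signatures.

We claim that $Y$ is determined by its signature. Suppose $Y$ and $Z$ have the
same one, and let $r\in[T]$. Since $s_Y\cap J=s_Z\cap J$, we have
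$s_Y\spl{J}s_Z=s_Z$. Lemma~\ref{lem:splice} therefore gives
\[ s_Z\ \to_a\ t_{Y,r}\spl{J}t_{Z,r}. \]
The state on the right satisfies $\pi_{y_r}$, because all variables of this
formula lie in $J$. As $s_Z$ satisfies $\phi_Z$ and $y_r\neq\varnothing$, we get
$y_r\in Z$. Thus $Y\subseteq Z$, and $Y=Z$ because both have $T$ elements.

It follows that
\[ 2^{|J|}S^{4T}\ \geq\ \binom{2^n-1}{T}\ \geq\ \left(\frac{2^n}{2T}\right)^T, \]
that is, $|J|\geq T(n-\log(2TS^4))$. Summing over the $N/n$ intervals proves~(ii).
\qed
\end{proof}

The proof only needs agreement on formulas of modal depth two, and $\G$ does not
have to be S5. Together with Theorem~\ref{thm:upper} we obtain a threshold.

\begin{corollary}\label{cor:threshold}
Fix $0<\eps<1$. Let $N=n^2$ and $T=n$, so that $E=n^3+n$, and let $n$ be large.
Among the structures with a scene equivalent to a given scene of $\F_T$,
\begin{enumerate}[(i)]
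\item one has $O(E^{2/3})$ variables,
\item one has at most $(1+\eps)E$ variables and size $E^{O(1)}$, and
\item all with at most $(1-\eps)E$ variables have size $2^{\Omega(E^{1/3})}$.
\end{enumerate}
\end{corollary}

Below the threshold, the following construction trades variables for size.

\begin{proposition}\label{prop:tight}
Let $\ell\geq2$ divide $n$. The structure $\F_T$ from Definition~\ref{def:lamps}
is isomorphic over $V$ to one of size $O(4^{n/\ell+\ell}n^2NT^2)$ with
\[ |V|+(1-1/\ell)NT+nT/\ell+\lceil\log(T+1)\rceil \]
variables.
\end{proposition}
\begin{proof}
Store $j$ in binary. A \emph{column} is a list of $T$ variables that holds the
commands for one lamp. Divide the lamps into groups of $\ell$. Give each group
$\ell-1$ columns, and assign these in order to its lamps in use. This leaves a
lamp without a column only if its group is \emph{full}, meaning that all its lamps
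are in use. At most $n/\ell$ groups are full. We add $n/\ell$ shared columns and
assign them in order to the last lamps of the full groups.

The state law says that $j\leq T$, that $c$ holds iff $j=T$, that at most $n$
lamps are in use, and that unassigned columns are zero. It also says that a lamp
is lit iff it is in use, $j>0$ and entry $j$ of its column is one. Agent $a$
observes the $u_i$ and all columns, and $b$ observes nothing.

Read $j$ and $c$ first, then the shared columns, and then the groups, each with
its $u_i$ and $p_i$ before its columns. For each shared column we remember entry
$j$ and whether the column is zero. We also remember $j$, the $2\ell$ values $u_i$
and $p_i$ of the current group, and the numbers of lamps in use and of full groups
so far. This takes $O(4^{n/\ell+\ell}n^2T)$ nodes for each of $O(NT)$ variables.
\qed
\end{proof}

For fixed $\ell$ and the parameters of Corollary~\ref{cor:threshold}, the best
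size attainable with the $(1-1/\ell+o(1))E$ variables of
Proposition~\ref{prop:tight} thus lies between $2^{n/(4\ell)}$ and $2^{2n/\ell}$,
up to polynomial factors. So the exponent in Theorem~\ref{thm:lamps} is right up to
an absolute constant.

\section{A Wider Gap without Duplicate States}\label{sec:flash}

The previous proof locates information by its position relative to the variables
$p_i$, and so it needs a large vocabulary $V$. We now give an example where $V$
has only logarithmically many atoms. In return, we require that the new structure
does not represent a world more than once.

\begin{definition}
A scene $(\G,t_0)$ is \emph{irredundant} if no two distinct states reachable from
$t_0$ along the relations $\to_i$ are equivalent in the sense of $\equiv_V$.
\end{definition}

\begin{definition}[Flashes]\label{def:flash}
Let $T\geq2$ and $1\leq n\leq T$. The vocabulary $V$ consists of $c,d,p_1,p_2$ and
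two binary counters $\mathsf{clock}$ and $\mathsf{used}$ with
$\lceil\log(T+1)\rceil$ bits each. There are four agents. The only state of $\F_0$
is $\{c,d\}$ and its observations are $\top$. In each of $T$ rounds we apply the
transformer with
\[ V^+:=\{e,q_1,q_2\},\qquad
   \theta^+:=(e\to c)\land((q_1\lor q_2)\to\mathsf{used}<n),\qquad V_-:=V. \]
It changes $c$, $p_1$ and $p_2$ as in Definition~\ref{def:lamps} and sets $d$ to
$d\land(q_1\leftrightarrow q_2)$. It increments $\mathsf{clock}$ if $e$ holds and
increments $\mathsf{used}$ if $q_1\lor q_2$ holds. Finally,
$\Omega_i^+:=(\chi_i\leftrightarrow\chi_i')$, where
\[ \chi_1:=q_1,\qquad\chi_2:=q_2,\qquad\chi_3:=q_1\land q_2,\qquad
   \chi_4:=q_1\lor q_2. \]
\end{definition}

Think of two signals that share a battery which lasts for $n$ rounds of flashing.
A state of $\F_T$ is a triple $(x,y,j)$. Here $x,y\subseteq[T]$ with
$|x\cup y|\leq n$ are the sets of rounds in which $q_1$ and $q_2$ were true, and
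$j\in\{0,\dots,T\}$ is as before. At this state $\mathsf{clock}=j$, the atom $p_1$
holds iff $j\in x$, the atom $p_2$ holds iff $j\in y$, and $d$ holds iff $x=y$. Two
states are related for agent $1$, $2$, $3$ or $4$ iff they agree on $x$, $y$,
$x\cap y$ or $x\cup y$, respectively.

\begin{theorem}\label{thm:flash}
Let $\F_T$ be as in Definition~\ref{def:flash} and let $0<\eps<1$.
\begin{enumerate}[(i)]
\item $\F_T$ has size $T^{O(1)}$. It is isomorphic over $V$ to a structure with
$O(T)$ variables and size $T^{O(1)}$, and to one with $O(n\log T)$ variables.
\item Suppose an irredundant scene of $\G$ is equivalent to a scene of $\F_T$. If
$\G$ has at most $(1-\eps)T$ variables, then its size is
$2^{\Omega(\eps^2n/\log^2T)}$, with an absolute implied constant.
\end{enumerate}
\end{theorem}

We prepare the proof with three lemmas. Fix an irredundant scene $(\G,t_0)$ that
is equivalent to a scene of $\F_T$. Let $U$ be the vocabulary of $\G$, let $S$ be
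its size and put $\beta:=12\log S$.

\begin{lemma}\label{lem:iso}
The part of $\G$ reachable from $t_0$ is isomorphic over $V$ to $\F_T$.
\end{lemma}
\begin{proof}
Distinct states of $\F_T$ are inequivalent: $j$ is the value of $\mathsf{clock}$,
we have $r\in x$ iff $\Diamond_1(\mathsf{clock}=r\land p_1)$ holds, and $r\in y$
iff $\Diamond_2(\mathsf{clock}=r\land p_2)$ holds. Also, all states are reachable
from each other, since the relations are symmetric and
$(x,y,j)\to_1(x,\varnothing,0)\to_2(\varnothing,\varnothing,0)$.

By the Hennessy--Milner theorem, modal equivalence between finite models is a
bisimulation~\cite[Theorem~2.24]{BRV01}. Hence each reachable state of $\G$ is
equivalent to a state of $\F_T$, which is unique. Conversely, each state of $\F_T$
is equivalent to a reachable state of $\G$, which is unique by irredundancy. A
bisimulation that is a bijection is an isomorphism.
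\qed
\end{proof}

The same argument shows that irredundancy is automatic when $\G$ has no more
states than $\F_T$. So Theorem~\ref{thm:flash} applies to every method of garbage
collection that does not increase the number of states.

For $x\subseteq[T]$ with $|x|\leq n$, let $\langle x\rangle\subseteq U$ be the
reachable state of $\G$ that corresponds to $(x,x,0)$. Given an interval $J$, call
a family $X$ of such sets \emph{$J$-local} if all $\langle x\rangle$ with $x\in X$
agree outside $J$. For $I\subseteq[T]$ with $|I|\leq n$ let
\[ \rho_J(I)\ :=\ \log\max\{\,|X|\mid X\subseteq\mathcal{P}(I)
   \text{ is $J$-local}\,\}. \]
This measures how much information about the rounds in $I$ can be kept inside $J$.
Clearly $\rho_U(I)=|I|$ and $0\leq\rho_J(I)\leq|J|$.

\begin{lemma}\label{lem:rho}
Let $J$ be an interval and let $I\subseteq[T]$ with $|I|\leq n$.
\begin{enumerate}[(a)]
\item If $I$ is the disjoint union of $I_1$ and $I_2$, then
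$\rho_J(I)\geq\rho_J(I_1)+\rho_J(I_2)-\beta$.
\item If $I_1\subseteq I$, then $\rho_J(I_1)\geq\rho_J(I)-|I\setminus I_1|-\beta$.
\item If $|I|=25k$ for an integer $k\geq1$ and $\rho_J(I)\geq|I|/4$, then some
$B\subseteq I$ with $|B|=k$ has $\rho_J(B)\geq k-\beta$.
\item If $J$ is the disjoint union of two intervals $J_1$ and $J_2$, then
$\rho_{J_1}(I)+\rho_{J_2}(I)\geq\rho_J(I)-\beta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Call a subset of $U$ \emph{plain} if it satisfies $d$ and $\mathsf{clock}=0$. This
is a conjunction of literals, and the plain reachable states are exactly the
$\langle x\rangle$. Let $C_\cap$ be the following system in the unknowns
$(s_1,s_2,t,s_3)$:
\[ s_1\to_1t,\qquad t\to_2s_2,\qquad t\to_3s_3,\qquad
   s_2\text{ and }s_3\text{ are plain}. \]
Let $C_\cup$ be the same system with $\to_4$ in place of $\to_3$, and let $*$ be
$\cap$ or $\cup$. In a solution of $C_*$ with $s_1=\langle x\rangle$, all
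components are reachable states. By Lemma~\ref{lem:iso} we then have
$s_2=\langle y\rangle$ and $s_3=\langle x*y\rangle$ for some $y$. Conversely,
there is such a solution whenever $|x\cup y|\leq n$. For these systems,
Lemma~\ref{lem:splice} uses at most $S^{12}=2^\beta$ colors.

\smallskip
\emph{Claim.} If $X,Y\subseteq\mathcal{P}(I)$ are $J$-local, then
$\{x*y\mid x\in X,\ y\in Y\}$ is a union of at most $2^\beta$ families that are
$J$-local.

To see this, choose a solution of $C_*$ for each $(x,y)\in X\times Y$ and color it
with respect to $J$. Suppose $(x,y)$ and $(\tilde x,\tilde y)$ get the same color,
and splice their solutions. By locality the first two components of the result are
$\langle x\rangle$ and $\langle y\rangle$. Its last component must therefore be
$\langle x*y\rangle$, that is,
\[ \langle x*y\rangle\spl{J}\langle\tilde x*\tilde y\rangle=\langle x*y\rangle. \]
So $\langle x*y\rangle$ and $\langle\tilde x*\tilde y\rangle$ agree outside $J$,
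which proves the claim.

\smallskip
For (a), apply the claim with $\cup$ to largest $J$-local families
$X\subseteq\mathcal{P}(I_1)$ and $Y\subseteq\mathcal{P}(I_2)$. All $|X||Y|$ unions
are distinct.

For the other parts let $X\subseteq\mathcal{P}(I)$ be a largest $J$-local family.
For (b), apply the claim with $\cap$ and $Y=\{I_1\}$. There are at least
$|X|/2^{|I\setminus I_1|}$ distinct intersections.

For (c) we use the Sauer--Shelah lemma~\cite{Sau72,She72}: if
$X\subseteq\mathcal{P}(I)$ has more than $\sum_{i<k}\binom{|I|}{i}$ members, then
$\{x\cap B\mid x\in X\}=\mathcal{P}(B)$ for some $B\subseteq I$ with $|B|=k$. In
our case the sum is at most $(25\exp(1))^k<2^{6.1k}$, whereas $|X|\geq2^{6.25k}$.
Now apply the claim with $\cap$ and $Y=\{B\}$.

For (d), choose for each $x\in X$ a solution of $C_\cap$ with
$s_1=\langle I\rangle$ and $s_2=s_3=\langle x\rangle$. Color it with respect to
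$J_1$ and let $X_0\subseteq X$ be a largest color class. For $x,\tilde x\in X_0$,
the set $\langle x\rangle\spl{J_1}\langle\tilde x\rangle$ is the last component of
a solution with $s_1=\langle I\rangle$. Hence it equals $\langle z\rangle$ for some
$z\subseteq I$. Let $A_i:=\{\langle x\rangle\cap J_i\mid x\in X_0\}$ for $i=1,2$,
and let $o$ be the common value of $\langle x\rangle\setminus J$. We have shown
that every set $a_1\cup a_2\cup o$ with $a_1\in A_1$ and $a_2\in A_2$ encodes a
subset of $I$. Fixing $a_2$ gives a $J_1$-local family with $|A_1|$ members, and
fixing $a_1$ gives a $J_2$-local family with $|A_2|$ members. Finally,
$|A_1||A_2|\geq|X_0|\geq2^{-\beta}|X|$.
\qed
\end{proof}

Our plan is to halve the order repeatedly and to find, for almost all rounds, a
short interval that is responsible for them. Part (c) keeps the error terms from
piling up along the way. Given $k$, call $B\subseteq[T]$ a \emph{$J$-block} if
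$|B|=k$ and $\rho_J(B)\geq k-\beta$.

\begin{lemma}\label{lem:blocks}
Let $g,k\geq1$ be integers with $gk\leq n$ and $g\beta\leq k$. Let $I$ be a union
of $b\leq g$ disjoint $J$-blocks.
\begin{enumerate}[(a)]
\item $|J|\geq bk(1-2/g)$.
\item If $J$ is the disjoint union of two intervals $J_1$ and $J_2$, then $I$
contains at least $b-24$ disjoint sets, each of which is a $J_1$-block or a
$J_2$-block.
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume $b\geq1$. Repeated use of Lemma~\ref{lem:rho}(a) gives
$\rho_J(I)\geq bk-(2b-1)\beta$. Since $\rho_J(I)\leq|J|$ and $\beta\leq k/g$, this
proves~(a).

For (b), take any $I_1\subseteq I$ with $|I_1|=25k$. Lemma~\ref{lem:rho}(b) gives
$\rho_J(I_1)\geq25k-2b\beta\geq23k$. By Lemma~\ref{lem:rho}(d) we have
$\rho_{J_i}(I_1)\geq11k\geq|I_1|/4$ for $i=1$ or $i=2$. By Lemma~\ref{lem:rho}(c),
$I_1$ contains a $J_i$-block. As $I_1$ was arbitrary, we can keep removing blocks
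from $I$ as long as at least $25k$ elements remain. This yields at least $b-24$
blocks.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:flash}]
For (i), order the variables by time. The state law fixes the initial valuation
and otherwise only links two consecutive valuations of $V$ with the event between
them. So its BDD has at most $2^{2|V|+3}=T^{O(1)}$ nodes for each of the
$O(T\log T)$ variables. The observations have BDDs with $O(T)$ nodes. We have
$E=3T$ and at most $(T+1)(3T+1)^n$ states. The two isomorphic structures come from
Theorem~\ref{thm:upper} and Lemma~\ref{lem:number}.

For (ii), let
\[ h:=\lceil\log T\rceil,\qquad g:=\lceil75h/\eps\rceil,\qquad
   k:=\lfloor n/g\rfloor. \]
We show that $g\beta>k$. Since $g\beta\geq1$, this gives $2g\beta>n/g$ and hence
$\log S>n/(24g^2)$, which is the claimed bound. So suppose that $g\beta\leq k$. In
particular $k\geq1$, and Lemma~\ref{lem:blocks} applies.

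We maintain a partition of $U$ into intervals and a collection of pairwise
disjoint subsets of $[T]$. Each of these sets is assigned to an interval $J$ of
the partition and is a $J$-block. We start with the single interval $U$ and any
$\lfloor T/k\rfloor$ disjoint sets of size $k$.

In one \emph{phase}, every interval $J$ with $|J|>gk/2$ is split into two halves
that are as equal as possible. Its blocks are divided into groups of $g$, with at
most one smaller group. Using Lemma~\ref{lem:blocks}(b), we replace each group by
blocks for the two halves and lose at most $24$ blocks per group.

A phase splits at most $2T/(gk)$ intervals, because $|U|\leq T$. There are never
more than $T/k$ blocks. So a phase has at most $3T/(gk)$ groups and loses at most
$72T/(gk)$ blocks. After $h$ phases every interval has at most $gk/2$ elements.
Since $gk\leq n\leq T$, the number of blocks at that point is at least
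\[ \frac Tk-1-\frac{72hT}{gk}\ \geq\ \frac Tk\left(1-\frac{73h}{g}\right). \]

No final interval $J$ has $g$ or more blocks, because Lemma~\ref{lem:blocks}(a)
applied to $g$ of them would give $|J|\geq gk(1-2/g)>gk/2$. So we can apply
Lemma~\ref{lem:blocks}(a) to all blocks of each final interval. Summing up,
\[ |U|\ \geq\ T\left(1-\frac{73h}{g}\right)\left(1-\frac2g\right)
   \ >\ T\left(1-\frac{75h}{g}\right)\ \geq\ (1-\eps)T. \]
This contradicts the assumption on the number of variables.
\qed
\end{proof}

\begin{example}
Fix $0<\eps<1$, let $T$ be large and take $n=\lceil\log T\rceil^4$. Then
$O(\log^5T)$ variables suffice to encode $\F_T$. But irredundant encodings with at
most $(1-\eps)T$ variables have size $T^{\Omega(\log T)}$. Hence $\Theta(T)$
variables are necessary and sufficient for an irredundant encoding of polynomial
size.

For $n=\lceil T^\delta\rceil$ with fixed $0<\delta<1$, the lower bound is
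$2^{\Omega(T^\delta/\log^2T)}$ and the number of states is
$2^{O(T^\delta\log T)}$. Up to logarithmic factors in the exponent, irredundant
structures with at most $(1-\eps)T$ variables are then as large as the explicit
Kripke model.
\end{example}

\section{Related and Future Work}\label{sec:future}

Our starting point was Lemma~1 of~\cite{Gat19} and the question about minimization
raised there. Theorem~\ref{thm:upper} shows that copies can be removed much more
generally. Theorem~\ref{thm:lamps} shows that, in the worst case, no method with
polynomial growth in size improves its leading term, even on structures where a
vanishing fraction of the variables could name all states.

Van der Meyden~\cite{Mey16} removes time-indexed variables from epistemic models
using equalities and conditional independence. His reductions are tailored to a
given formula, whereas our lower bounds concern structures that preserve all
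formulas over $V$. Behnke, Gattinger, Ghosh and Wang~\cite{BGGW25} prove that model
checking on belief structures with transformers is PSPACE-complete, and that
translating mental programs to BDDs can require exponential size. They do not
consider re-encodings with fewer variables.

Outside of DEL, it is known that the encoding of states matters for BDDs. Meinel
and Theobald~\cite{MT99} compare encodings of counters and construct one that
leads to exponential size. Nunkesser and Woelfel~\cite{NW09} and
Gill\'e~\cite{Gil13} give upper and lower bounds for classes of graphs, and Meer
and Rautenbach~\cite{MR09} obtain better upper bounds by allowing longer vertex
labels. We are not aware of an earlier example in which a long encoding has
polynomial size while all substantially shorter ones provably do not. As for
methods, summing a counting bound over disjoint sets of variables, as in
Theorem~\ref{thm:lamps}, goes back to Ne\v{c}iporuk~\cite{Nec66}. Naming
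intermediate values by fresh variables, as in Theorem~\ref{thm:upper}, is the idea
behind the Tseitin encoding.

Two questions remain. First, we do not know whether Theorem~\ref{thm:flash}(ii)
holds without irredundancy. For arbitrary equivalent structures,
Theorem~\ref{thm:lamps} gives a bound that is at most quadratic in $|V|+\log D$,
where $D$ is the number of states. Can duplicate states always bring the number of
variables down to a polynomial in $|V|$, $\log D$ and $\log S$, while the size stays
polynomial in the original size $S$? Second, our bounds are about BDDs. It would be
interesting to know whether mental programs show a similar conflict between size
and vocabulary.

\end{document}
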